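\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\te}{\theta}
\newcommand{\bQ}{\bar Q}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fit}{fit}

\title{Averaged Bidirectional Random Projections\\
Are Minimax Optimal Among All Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a linear regression can be solved from $m$ linear measurements of a large sample $(X,Y)\in\R^{n\times p}\times\R^n$. Under general capacity and source conditions, and at every noise level including zero, we give a formula for the minimax excess loss over all oblivious linear sketches and all estimators. The formula does not involve $n$ or $p$, and it is tight up to absolute constant factors in the loss and in $m$. It is attained by averaging many small bidirectional random projections $(WXR,WY)$, each debiased by boosting with an imaginary step size. Ordinary least squares (OLS) on a single such projection is optimal for rough signals, but can lose a power of $m$ on smooth ones.
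\end{abstract}

\section{Introduction}

A regression problem can be compressed by projecting its features \cite{maillard,kaban} or its observations \cite{raskutti,dobriban}. Lan and Yang \cite{lan} do both, and bound the excess loss of OLS on $(WXR,WY)$. The size of this summary depends on neither dimension of the data, which raises a basic question. What is the smallest loss that \emph{any} linear summary of the same size allows, and do bidirectional projections reach it?

Existing lower bounds do not answer this. Those of \cite{pilanci,sridhar,epperly} concern regression from $(WX,WY)$, and that of \cite{hazan} concerns reading individual entries of $X$. Clarkson and Woodruff \cite{clarkson} show that one-pass algorithms need order $p^2/\e$ words for relative error $\e$, a worst-case bound that takes no account of spectral decay or of the smoothness of the signal. To our knowledge, the minimax loss over all linear sketches was unknown under such conditions.

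This paper finds that loss, without logarithmic gaps. Roughly, the best use of $m$ numbers is to store about $m/k^2$ independent bidirectional projections of size about $k\times k$, where $k$ is an effective dimension. The main contribution is the lower bound, which allows measurements that mix all entries of $(X,Y)$ and are read with infinite precision.

The matching estimator combines known ideas. Averages of compressed OLS fits are studied in \cite{thanei,lejeune}, refitting residuals on fresh projections is a form of sketch-and-project \cite{gower}, and other bias corrections appear in \cite{liu}. Our step sizes adapt the Poisson estimator \cite{beskos} and the random Fourier sampling used in quantum phase estimation \cite{wan}.

\section{Preliminaries}

We work with a fixed design $X\in\R^{n\times p}$ and labels
\[
Y=X\be_*+E,\qquad E\sim\mathcal N(0,\sigma^2I_n),\quad \sigma\ge0 .
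\]
The excess loss of $\be\in\R^p$ is $\Ex(\be)=\frac1n\|X(\be-\be_*)\|^2$. Let $\la_i$ be the nonzero eigenvalues of $\Sigma=\frac1nX^\top X$, with orthonormal eigenvectors $v_i$. The signal energy along $v_i$ and the effective dimension are
\[
b_i=\la_i(v_i^\top\be_*)^2,\qquad
d_\Sigma(\la)=\sum_i\frac{\la_i}{\la_i+\la}.
\]

A \emph{linear sketch of size $m$} is a linear map $S:\R^{n\times p}\times\R^n\to\R^m$, drawn from any distribution that does not depend on the data. An \emph{estimator} $\hat\be$ is any measurable function of $S(X,Y)$ and of data-independent randomness, including that used to draw $S$. A \emph{bidirectional projection} is the sketch $(WXR,WY)$, where $W\in\R^{n_1\times n}$ and $R\in\R^{p\times p_1}$ are independent standard Gaussian matrices. Its size is $n_1(p_1+1)$, and its OLS estimator is
\[
\hat\be_{RW}=R(WXR)^+WY .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

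\subsection{A Sketching Rate}

We use the capacity and source conditions of learning theory \cite{caponnetto,bauer}, given by two functions.
\begin{itemize}
\item $D:(0,\infty)\to[C_0,\infty)$ is nonincreasing and $\la D(\la)$ is nondecreasing. Every $d_\Sigma$ has these two monotonicity properties. The absolute constant $C_0$ is fixed in Section~\ref{sec:lower}.
\item $\phi:(0,\infty)\to(0,\infty)$ is continuous, nondecreasing and bounded, with $\phi(0+)=0$.
\end{itemize}
Let $\Cl(D,\phi)$ be the set of all $(X,\be_*)$ such that
\[
d_\Sigma(\la)\le D(\la)\ \text{ for all }\la>0,
\qquad \sum_i\frac{b_i}{\phi(\la_i)}\le1 .
\]
We study the minimax loss over all sketches of size $m$ and all estimators,
\[
\mathcal M_{n,p}(m)=\inf_{S,\hat\be}\ \sup_{(X,\be_*)\in\Cl(D,\phi)}\E\,\Ex(\hat\be).
\]
Put $\tilde\phi(\la)=\sup_{u>0}\phi(u)\min\{1,\la/u\}$. With $\inf\emptyset=\infty$, define the rate
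\begin{equation}\label{eq:rho}
\rho(m)=\min\bigg\{\phi(\infty),\
\inf_{\la:\,D(\la)^2\le m}\Big[\phi(\la)+\frac{D(\la)^2}{m}\big(\sigma^2+\tilde\phi(\la)\big)\Big]\bigg\}.
\end{equation}
Here $\phi(\la)$ bounds the energy at eigenvalues below $\la$, and $m/D(\la)^2$ counts the projections of side $D(\la)$ that fit in the budget. The next lemma shows that $\sigma^2+\tilde\phi(\la)$ bounds the mean squared residual left by about $D(\la)$ random features.

\begin{lemma}\label{lem:proj}
Let $R$ have $k\ge8\max\{1,d_\Sigma(\la)\}$ columns, let $P$ be the orthogonal projection onto the range of $XR$, and let $\Pi=\E P$. Then each $Xv_i$ is an eigenvector of $\Pi$, and its eigenvalue $\pi_i$ satisfies $1-\pi_i\le\min\{1,\la/(2\la_i)\}$.
\end{lemma}

\subsection{An Averaged Estimator}

Fix an integer $k\ge1$. Let $(W_t,R_t)$, $t\ge0$, be independent pairs with $p_1=k$ and $n_1=2k+1$. For $r\in\mathbb C^n$ write $\fit_t(r)=R_t(W_tXR_t)^+W_tr$. One \emph{run} has two steps.
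\begin{enumerate}
\item Draw $\xi\in\R$ with density proportional to $(\sin(\xi/12)/\xi)^6$, and then $N\sim\mathrm{Poisson}(\xi^2)$.
\item With $\im=\sqrt{-1}$, compute
\[
\be_0=\fit_0(Y),\qquad
\be_t=\be_{t-1}-\frac{\im}{\xi}\,\fit_t(Y-X\be_{t-1}),\quad t=1,\dots,N .
\]
\end{enumerate}
Stack $W_0,\dots,W_N$ into $W$ and $R_0,\dots,R_N$ into $R$. Every $\be_t$ is a known combination of the columns of $R$, so the run uses only $(WXR,WY)$. This sketch has size at most $6(N+1)^2k^2$. Since $\E\xi^4<\infty$, the number $\tau=6\,\E(N+1)^2$ is a finite absolute constant.

Let $\hat\be_k$ be the real part of the average of $\be_N$ over $T=\lfloor m/(2\tau k^2)\rfloor$ independent runs. By Markov's inequality their total size is at most $m$ with probability at least $1/2$. Before touching the data, we redraw all $T$ pairs $(\xi,N)$ until this happens.

\section{Main Result}

We begin with a known exact formula for the left projection, due to Bartan and Pilanci.

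\begin{theorem}[{\cite{bartan}; see \cite[Theorem 2.1]{epperly}}]\label{thm:known}
Let $Z$ be a matrix with $n$ rows and rank $k'<n_1-1$, and let $P$ be the orthogonal projection onto its range. For $r\in\R^n$, the vector $\hat r=Z(WZ)^+Wr$ satisfies
\[
\E_W\hat r=Pr,\qquad \E_W\|\hat r-Pr\|^2=\frac{k'}{n_1-k'-1}\|r-Pr\|^2 .
\]
\end{theorem}

Our theorem compares bidirectional projections with every other linear sketch.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C,c>0$ such that, for all $D$ and $\phi$ as above, all $\sigma\ge0$ and all $m\ge1$,
\[
c\,\rho(Cm)\ \le\ \mathcal M_{n,p}(m)\ \le\ C\,\rho(m/C).
\]
The upper bound holds for all $n\ge m$ and all $p$, and uses only the estimators $\hat\be_k$ and the zero estimator. The lower bound holds once $n$ and $p$ exceed a threshold depending on $(D,\phi,\sigma,m)$.
\end{theorem}

To interpret the theorem, consider the \emph{power-law class}
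\[
D(\la)=\max\{C_0,\la^{-1/\alpha}\},\qquad \phi(\la)=\min\{\la,1\}^s,\qquad \alpha\ge1,\ s>0 .
\]
For $\alpha>1$ it describes eigenvalues of order at most $i^{-\alpha}$. A larger $s$ means a smoother signal. The following claim describes what a single projection achieves with the estimator of \cite{lan}.

\begin{claim}\label{cl:single}
(i) If $\phi(\la)/\la$ is nonincreasing, the upper bound of Theorem~\ref{thm:main} also holds with $\hat\be_{RW}$ in place of $\hat\be_k$.
(ii) Let $p_1+1<n_1$, $n_1p_1\le m$ and $n,p\ge2p_1+2$. On the power-law class, for every $s$, the worst-case expected excess loss of $\hat\be_{RW}$ is at least
$\frac12\big[(4p_1+2)^{-\alpha}+\sigma^2p_1^2/m\big]$.
\end{claim}

The implications below concern large $n$ and $p$.

\medskip
\noindent\textbf{Implication 1:} A single bidirectional projection is optimal for norm-bounded regression.

\smallskip
The case $\alpha=s=1$ is the class $\tr\Sigma\le1$, $\|\be_*\|\le1$, up to components of $\be_*$ in $\ker X$. This is the natural class for the bounds in \cite{kaban,lan}. For $\sigma\le1$ its minimax loss has order $m^{-1/2}+(\sigma^2/m)^{1/3}$, and $\hat\be_{RW}$ attains it.

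\medskip
\noindent\textbf{Implication 2:} On smooth signals, many small projections can beat OLS on one large projection by a power of $m$.

\smallskip
On the power-law class, substituting $k=D(\la)$ gives, for large $m$,
\[
\rho(m)\asymp\min_{C_0\le k\le\sqrt m}\Big[k^{-\alpha s}+\frac{k^2}{m}\big(\sigma^2+k^{-\alpha\min\{s,1\}}\big)\Big].
\]
For fixed $(\alpha,s,\sigma)$, the losses therefore have order $m^{-\zeta}$ with the following exponents $\zeta$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Regime & Minimax & Best $\hat\be_{RW}$\\
\midrule
$\sigma>0,\ s\le1$ & $\alpha s/(\alpha s+2)$ & the same\\
$\sigma>0,\ s>1$ & $\alpha s/(\alpha s+2)$ & $\alpha/(\alpha+2)$\\
$\sigma=0,\ s\le1$ & $\alpha s/2$ & the same\\
$\sigma=0,\ s>1,\ \alpha<2$ & $\alpha s/(\alpha s+2-\alpha)$ & $\alpha/2$\\
$\sigma=0,\ s>1,\ \alpha\ge2$ & $\alpha/2$ & the same\\
\bottomrule
\end{tabular}
\end{center}
The noiseless problem has a transition at $\alpha=2$. From that point on, no linear sketch benefits from smoothness beyond $s=1$.

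\medskip
\noindent\textbf{Implication 3:} Rank $d$ requires order $d^2$ measurements, even without noise.

\smallskip
Take $D\equiv d\ge C_0$. If $m\le cd^2$, no method improves on the zero estimator by more than a constant factor. If $m\ge Cd^2$, the minimax loss has order $\min\{\phi(\infty),\sigma^2d^2/m\}$. This is a counterpart of \cite{clarkson} for measurements of unlimited precision.

\medskip
\noindent\textbf{Implication 4:} One sketch serves all classes.

\smallskip
The construction depends on $(D,\phi,\sigma)$ only through $k$, which may be rounded up to a power of two. Storing all these choices takes $O(m\log m)$ numbers, and $k$ can then be chosen afterwards.

\medskip
We do not treat data-driven choices of $k$, optimize the constants, or quantify the threshold on $(n,p)$. The lower bound does not cover adaptive measurements or nonlinear summaries such as $X^\top X$.

\section{Proof of Theorem \ref{thm:main}}

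The proof rests on three claims, which are proved in Appendix~\ref{app:A}.

\subsection{The Upper Bound}

\begin{claim}\label{cl:upper}
For any $(X,\be_*)$ and $\la>0$, if $k\ge8\max\{1,d_\Sigma(\la)\}$ and $m\ge2\tau k^2$, then
\[
\E\,\Ex(\hat\be_k)\le C\bigg[\sum_{\la_i<\la}b_i+\frac{\sigma^2k}{n}
+\frac{k^2}{m}\Big(\sigma^2+\sum_ib_i\min\{1,\la/\la_i\}\Big)\bigg].
\]
\end{claim}

On $\Cl(D,\phi)$ the two sums are at most $\phi(\la)$ and $\tilde\phi(\la)$. For any $\la$ with $D(\la)^2\le m/C$, choose $k\in[8D(\la),16D(\la)]$. The claim applies if $C$ is large, and $n\ge m$ gives $k/n\le k^2/m$. The zero estimator has loss $\sum_ib_i\le\phi(\infty)$. This proves the upper bound.

\subsection{Two Hard Distributions}

Here the sketch and the estimator are deterministic. The first distribution accounts for the term $\sigma^2$ in \eqref{eq:rho}.

\begin{claim}\label{cl:noise}
Let $0<\e\le\sigma^2k^2/m$, and let $G\in\R^{n\times k}$ be standard Gaussian and independent of $E$. There is a random $w\in\R^k$, independent of $(G,E)$ and with $\|w\|^2\le\e$, such that every estimator $\hat w$ based on $m$ linear functionals of $(G,Gw+E)$ satisfies
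$\Pr\{\|\hat w-w\|^2\ge\e/24\}\ge1/96$.
\end{claim}

The second distribution accounts for the term $\tilde\phi$ and for the constraint $D(\la)^2\le m$. Take integers $k_0,L\ge1$, and put $k_\ell=2^\ell k_0$ and $K=k_L$. Take disjoint index sets $\{\star\},I_0,\dots,I_L,J$ with $|I_\ell|=k_\ell$ and $|J|=K$. Fix $y>0$, $\delta\in(0,1]$ and positive scales $s_\star,t_0,\dots,t_L$. Set $s_i=t_\ell$ on $I_\ell$ and $s_i=t_L$ on $J$.

For every index $i$ draw standard Gaussian vectors $g_i\in\R^n$ and $h_i\in\R^p$. Draw $\omega_i\sim\mathcal N(0,\delta/k_0)$ for $i\in I_0$, and set $\omega_i=0$ otherwise. These draws and $E$ are independent. Define
\begin{equation}\label{eq:prior}
f_\star=s_\star h_\star,\qquad f_i=s_ih_i+\omega_if_\star,\qquad
X=\frac1{\sqrt p}\sum_ig_if_i^\top,\qquad Y=yg_\star+E,
\end{equation}
where the sum includes $\star$. For $\te\in\R^p$ let
\[
\Lo(\te)=(f_\star^\top\te-y)^2+\sum_{i\ne\star}(f_i^\top\te)^2 .
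\]

\begin{claim}\label{cl:core}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that $t_L\le s_\star$, that
\begin{equation}\label{eq:H1}
k_\ell^2t_\ell^2\ge\delta ms_\star^2\quad\text{for }\ell=0,\dots,L,
\end{equation}
and that
\begin{equation}\label{eq:H2}
K^2\sigma^2\ge\delta my^2\qquad\text{or}\qquad K\ge C_1\sqrt m .
\end{equation}
Then every $\te$ computed from a linear sketch of size $m$ satisfies $\Lo(\te)\ge c\,\delta y^2$ with probability at least $0.9$.
\end{claim}

For intuition, suppose the sketch reads individual entries of $X$. The estimator must build the signal from some of the columns. On columns read fewer than $k_0$ times, it cannot correct for the unknown $\omega$. Only $m/k_\ell$ columns can be read $k_\ell$ times, and these are too few to average out the deeper blocks. Columns read more than $K$ times are limited by the label noise or by their small number. The proof replaces these counts by matrices that are defined for every linear sketch.

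\subsection{The Lower Bound}\label{sec:lower}

Set $C_0=122C_1$, $D_0=D/C_0\ge1$ and $\e=\rho(C_0^2m)/4$. We may assume $\e>0$. We construct a random $(X,\be_*)$, independent of $E$, such that for every deterministic sketch and estimator
\begin{equation}\label{eq:goal}
\Pr\{(X,\be_*)\in\Cl(D,\phi)\ \text{ and }\ \Ex(\hat\be)\ge c\e\}\ge c .
\end{equation}
Averaging over the randomness of a general method then proves the lower bound.

Choose $\la_\circ$ with $\phi(\la_\circ)=\e$, and let $\la_\star$ maximize $\phi(u)/u$ over $u\ge\la_\circ$. With $\e/0=\infty$, define
\[
\ga=\frac{m\e\la_\star}{\phi(\la_\star)},\qquad
\kappa=\sqrt{m\min\{1,\e/\sigma^2\}},\qquad
j=\sqrt{\ga/\la_\circ}.
\]
The choice of $\la_\star$ gives $j\le\sqrt m$, and $\tilde\phi(\la)\le\e+m\e\la/\ga$ for $\la\le\la_\circ$. It follows that
\begin{equation}\label{eq:Dlow}
D_0(\la)\ge\min\{\kappa,\sqrt{\ga/\la}\}\qquad\text{for all }\la\le\la_\circ .
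\end{equation}
Indeed, a $\la$ violating \eqref{eq:Dlow} has $D_0(\la)^2<m$, so it gives the contradiction
\[
4\e=\rho(C_0^2m)\le\e+\frac{D_0(\la)^2}{m}\Big(\sigma^2+\e+\frac{m\e\la}{\ga}\Big)<4\e .
\]

\paragraph{Case 1: $j>\kappa$.}
Then $\kappa<\sqrt m$, so $\kappa^2\sigma^2=m\e$. By \eqref{eq:Dlow}, $k=\lceil\kappa\rceil$ is at most $2D_0(\la_\circ)$. Apply Claim~\ref{cl:noise} with $\e/2$ in place of $\e$, and set
\[
X=\sqrt{2\la_\circ}\,[G,0],\qquad \be_*=(w,0)/\sqrt{2\la_\circ}.
\]
With probability tending to one as $n\to\infty$, the eigenvalues of $G^\top G/n$ lie in $[1/2,3/2]$. On this event all $\la_i$ lie in $[\la_\circ,3\la_\circ]$ and $\sum_ib_i\le\e$, so the source condition holds. The monotonicity properties of $D$ give
\[
d_\Sigma(\la)\le3k\min\{1,\la_\circ/\la\}\le6D_0(\la)\le D(\la).
\]
Also $\Ex(\hat\be)\ge\frac12\|\hat w-w\|^2$, where $\hat w$ consists of the first $k$ entries of $\sqrt{2\la_\circ}\hat\be$. This proves \eqref{eq:goal}.

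\paragraph{Case 2: $j\le\kappa$.}
Use \eqref{eq:prior} with $k_0=\lceil j\rceil$, with the least $L\ge1$ such that $K\ge C_1\kappa$, and with
\[
s_\star^2=3\la_\star,\quad t_0^2=3\la_\circ,\quad t_\ell^2=\frac{\ga}{k_\ell^2}\ \ (\ell\ge1),\quad
y^2=\frac{\phi(\la_\star)}4,\quad \delta=\frac{\e}{40\phi(\la_\star)} .
\]
Then $t_\ell^2\le3\la_\circ\le s_\star^2$, $\delta\le1/40$, $\delta y^2=\e/160$ and $K\le2C_1(\kappa+1)$. Condition \eqref{eq:H1} holds because $\delta ms_\star^2=3\ga/40$. Condition \eqref{eq:H2} holds because either $\kappa=\sqrt m$ or $\kappa^2\sigma^2=m\e$.

Let $G$ have columns $g_i$, let $H$ have rows $h_i^\top$, and let $e_i$ be the coordinate vectors of the index set. Then
\[
X=GAH/\sqrt p,\qquad A=(I+\omega e_\star^\top)\operatorname{diag}(s_i).
\]
For large $p$ the matrix $AH$ has full row rank almost surely, and $\be_*=\sqrt p\,y(AH)^+e_\star$ satisfies $X\be_*=yg_\star$. The index set does not depend on $(n,p)$, so $M=G^\top G/n$ and $HH^\top/p$ tend to $I$ in probability. When $M\succeq I/2$ we have $\Ex(\hat\be)\ge\frac12\Lo(\hat\be/\sqrt p)$. By Claim~\ref{cl:core}, $\Ex(\hat\be)\ge c\e$ with probability at least $0.9-o(1)$.

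It remains to check membership in $\Cl(D,\phi)$. The $\la_i$ are the eigenvalues of
\[
B=M^{1/2}A(HH^\top/p)A^\top M^{1/2},\qquad\text{and}\qquad
\sum_i\frac{b_i}{\phi(\la_i)}=y^2e_\star^\top M^{1/2}\phi(B)^{-1}M^{1/2}e_\star .
\]
As $n,p\to\infty$, the matrix $B$ converges in probability to the positive definite matrix
\[
B_\infty=AA^\top=s_\star^2(e_\star+\omega)(e_\star+\omega)^\top+\sum_{i\ne\star}s_i^2e_ie_i^\top .
\]

\emph{Capacity.} By interlacing, $d_{B_\infty}\le1+2\nu$, where $\nu(\la)=\sum_\ell k_\ell\min\{1,t_\ell^2/\la\}$. For $\la\le\la_\circ$, inequality \eqref{eq:Dlow} gives $j\le D_0(\la)$. Summing geometric series and using \eqref{eq:Dlow} again,
\[
\nu(\la)\le k_0+\min\{2K,4\sqrt{\ga/\la}\}\le10C_1D_0(\la).
\]
For $\la>\la_\circ$ we have $\nu(\la)\le3(\la_\circ/\la)\nu(\la_\circ)\le30C_1D_0(\la)$, since $\la D_0(\la)$ is nondecreasing. Once $\|M\|\,\|HH^\top/p\|\le2$, we obtain $d_\Sigma\le2d_{B_\infty}\le122C_1D_0=D$ everywhere.

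\emph{Source.} By Markov's inequality, $\|\omega\|^2\le10\delta\le1/4$ with probability at least $0.9$. On this event, the inverse $I-\omega e_\star^\top$ of $I+\omega e_\star^\top$ has norm at most $3/2$. The coordinates $\{\star\}\cup I_0$ span an invariant subspace of $B_\infty$, on which its eigenvalues are therefore at least $\frac49t_0^2\ge\la_\circ$. Moreover, $(B_\infty-s_\star^2I)e_\star=s_\star^2\omega$. So the component of $e_\star$ on eigenvalues below $\la_\star=s_\star^2/3$ has squared norm at most $\frac94\|\omega\|^2$. Hence
\[
y^2e_\star^\top\phi(B_\infty)^{-1}e_\star
\le\frac{y^2}{\phi(\la_\star)}+\frac94\cdot\frac{10\delta y^2}{\e}<\frac12 .
\]
By continuity of $\phi$, the source condition holds with probability at least $0.9-o(1)$. A union bound gives \eqref{eq:goal} and completes the proof. \qed

\appendix

\section{Proofs of Supporting Claims for Theorem \ref{thm:main}}\label{app:A}

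\begin{proof}[\textbf{Proof of Claim \ref{cl:upper}}]
Fix $Y$ and ignore the redrawing for now. For fixed $r\in\mathbb C^n$ let $\hat r=X\fit_t(r)$. Apply Theorem~\ref{thm:known} with $Z=XR_t$ to the real and imaginary parts of $r$. Since $n_1=2k+1$, the fraction there is at most one, so
\[
\E\hat r=\Pi r,\qquad \E\|\hat r\|^2\le\|r\|^2,\qquad \E\|r-\hat r\|^2\le2r^*(I-\Pi)r .
\]
Because $r^*\Pi r$ is real, an imaginary step produces no cross term:
\[
\E\|r+(\im/\xi)\hat r\|^2\le(1+\xi^{-2})\|r\|^2\qquad\text{for fixed }\xi .
\]
The residual $r_N=Y-X\be_N$ therefore satisfies
\[
\E[r_N\mid\xi,N]=\Big(I+\frac{\im}{\xi}\Pi\Big)^N(I-\Pi)Y,\qquad
\E[\|r_N\|^2\mid\xi,N]\le2(1+\xi^{-2})^N\,Y^\top(I-\Pi)Y .
\]
Using $\E[z^N\mid\xi]=e^{\xi^2(z-1)}$, we obtain
\[
\E\|r_N\|^2\le2e\,Y^\top(I-\Pi)Y,\qquad
\E r_N=q(\Pi)Y,\quad\text{where } q(x)=(1-x)\,\E e^{\im\xi x}.
\]
The characteristic function of $\xi$ is a multiple of the six-fold convolution of the indicator of $[-\frac1{12},\frac1{12}]$. Hence $q$ is real and vanishes on $[\frac12,1]$. On $[0,1]$ we have $|q|\le1$, and $|1-q(x)|\le Cx$ because $\E|\xi|<\infty$.

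Averaging $T$ runs divides the variance by $T$, and taking the real part cannot increase the loss. Now take the expectation over $E$ as well:
\[
n\,\E\,\Ex(\hat\be_k)\le\|q(\Pi)X\be_*\|^2+\sigma^2\tr\big[(I-q(\Pi))^2\big]+\frac{2e}{T}\,\E\,Y^\top(I-\Pi)Y .
\]
By Lemma~\ref{lem:proj}, $\pi_i\ge1/2$ when $\la_i\ge\la$, so the first term is at most $n\sum_{\la_i<\la}b_i$. The second is at most $C\sigma^2\tr\Pi\le C\sigma^2k$. In the third, $T\ge m/(4\tau k^2)$, and the lemma bounds the expectation by $n(\sigma^2+\sum_ib_i\min\{1,\la/\la_i\})$. Finally, redrawing conditions on an event of probability at least $1/2$, which at most doubles the expected loss.
\end{proof}

\begin{proof}[\textbf{Proof of Claim \ref{cl:noise}}]
As in \cite{sridhar}, we bound the Fisher information. Discard linearly dependent measurements. Given $w$, the observation is then a centered Gaussian vector whose covariance is nonsingular and smooth in $w$. Whiten it at a fixed $w$, and write it as
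\[
\sum_{a=1}^kU_ag_a+U_0E/\sigma,\qquad \sum_{a=0}^kU_aU_a^\top=I,
\]
where the $g_a$ are the columns of $G$. Increasing $w_a$ by $t$ has the same effect as adding $tg_a$ to $E$. So the derivative of the covariance in $w_a$ is $(U_aU_0^\top+U_0U_a^\top)/\sigma$. The Fisher information for $w_a$ is half the squared Frobenius norm of this matrix, which is at most $2\|U_a\|_F^2/\sigma^2$. The information matrix $\mathcal J(w)$ thus has trace at most $2m/\sigma^2\le2k^2/\e$.

Let the entries of $w$ be independent with density $\eta^{-1}\cos^2(\pi x/2\eta)$ on $[-\eta,\eta]$, where $\eta^2=\e/k$. The information matrix $\mathcal J_0$ of this prior has trace $\pi^2k^2/\e$. The van Trees inequality \cite{gill} gives, for every estimator,
\[
\E\|\hat w-w\|^2\ge\frac{k^2}{\E\tr\mathcal J(w)+\tr\mathcal J_0}\ge\frac{\e}{12}.
\]
Apply this to the projection of $\hat w$ onto $[-\eta,\eta]^k$. Its squared error is at most $4\e$, so it is at least $\e/24$ with probability at least $1/96$. The error of $\hat w$ is no smaller.
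\end{proof}

Claim~\ref{cl:core} needs two lemmas, proved in Appendix~\ref{app:B}. The second says that few measurements cannot locate an approximate null vector, however many columns there are.

\begin{lemma}\label{lem:ball}
For any Gaussian vector $z$, centered or not, and any $t>0$, $\Pr\{\|z\|^2<t\,\E\|z\|^2\}\le\sqrt{et}$.
\end{lemma}

\begin{lemma}\label{lem:null}
There is an absolute constant $C_1\ge1$ with the following property. Let $H\in\R^{K\times p}$ be standard Gaussian with $K\ge C_1\sqrt m$, and let $\mathcal H$ be the $\sigma$-field of $m$ fixed linear functionals of $H$. Then $\E[H^\top H\mid\mathcal H]\succeq\frac K4I_p$ with probability at least $0.99$.
\end{lemma}

\begin{proof}[\textbf{Proof of Claim \ref{cl:core}}]
Write $f=f_\star$, $\mathcal I=I_0\cup\dots\cup I_L$ and $\Lambda(g,h)=S(gh^\top/\sqrt p,\,0)$. The map $\Lambda$ is bilinear.

\smallskip\noindent\emph{Step 1: a linear Gaussian model.}
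Reveal $h_\star$, $(g_a)_{a\in\mathcal I}$ and $(h_b)_{b\in J}$. The hidden variables
\[
(h_a)_{a\in\mathcal I},\qquad (\omega_a\sqrt{k_0/\delta})_{a\in I_0},\qquad g_\star,\qquad (g_b)_{b\in J},\qquad E/\sigma
\]
form a standard Gaussian vector; omit the last entry if $\sigma=0$. Given the revealed variables, the sketch is a linear function of this vector. Call an element of its kernel an \emph{invisible move}. Let $\mathcal F$ be generated by the revealed variables and the sketch. Given $\mathcal F$, the vector $\te$ is fixed, and the hidden vector is Gaussian with covariance equal to the orthogonal projection onto the invisible moves. Put
\[
V=\sum_{a\in\mathcal I}\operatorname{Var}(f_a^\top\te\mid\mathcal F).
\]
By Lemma~\ref{lem:ball}, applied conditionally,
\begin{equation}\label{eq:V}
V\le C\Lo(\te)\quad\text{with probability at least }0.99 .
\end{equation}
If an invisible move $w_a$ changes $f_a$ by $\dot f_a$, then $(\dot f_a^\top\te)^2\le\operatorname{Var}(f_a^\top\te\mid\mathcal F)\,\|w_a\|^2$. Given one such move for each $a\in I_\ell$, Cauchy--Schwarz yields
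\begin{equation}\label{eq:moves}
\Big(\frac1{k_\ell}\sum_{a\in I_\ell}\dot f_a^\top\te\Big)^2\le V\cdot\frac1{k_\ell^2}\sum_{a\in I_\ell}\|w_a\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: splitting the signal.}
Define $\mathcal A(x)=\sum_{a\in\mathcal I}s_a\Lambda(g_a,x_a)$ on $(\R^p)^{\mathcal I}$. Let $Q$ be the orthogonal projection onto $(\ker\mathcal A)^\perp$, with diagonal blocks $Q_a\in\R^{p\times p}$. Put $\bQ_\ell=k_\ell^{-1}\sum_{a\in I_\ell}Q_a$. These matrices depend only on $(g_a)_{a\in\mathcal I}$, so they are independent of $f$. They satisfy
\begin{equation}\label{eq:budget}
0\preceq\bQ_\ell\preceq I,\qquad \sum_\ell k_\ell\tr\bQ_\ell=\tr Q\le m .
\end{equation}
We will bound the three terms of
\begin{equation}\label{eq:split}
\te^\top f=\te^\top(I-\bQ_0)f+\te^\top(\bQ_0-\bQ_L)f+\te^\top\bQ_Lf .
\end{equation}
Let $z_a$ be the image under $Q$ of the vector with $f/s_a$ in block $a$ and zeros elsewhere. Adding $z_a$ to $(h_i)_{i\in\mathcal I}$ changes the sketch by $\Lambda(g_a,f)$ and changes $f_a$ by $Q_af$. Since $\|z_a\|^2=f^\top Q_af/s_a^2$, conditions \eqref{eq:budget} and \eqref{eq:H1} give
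\begin{equation}\label{eq:cost}
\E\sum_{a\in I_\ell}\|z_a\|^2\le\frac{ms_\star^2}{t_\ell^2}\le\frac{k_\ell^2}{\delta}.
\end{equation}

\smallskip\noindent\emph{Step 3: the first term.}
For $a\in I_0$, increase $\omega_a$ by one and subtract $z_a$ from $(h_i)_{i\in\mathcal I}$. The two changes in the sketch cancel, so this move is invisible. It has squared norm $k_0/\delta+\|z_a\|^2$ and changes $f_a$ by $(I-Q_a)f$. By \eqref{eq:moves} and \eqref{eq:cost}, there is a random $Z_1\ge0$ with
\begin{equation}\label{eq:first}
\big(\te^\top(I-\bQ_0)f\big)^2\le VZ_1,\qquad \E Z_1\le2/\delta .
\end{equation}

\smallskip\noindent\emph{Step 4: the second term.}
Every element of $\ker\mathcal A$ is an invisible move. Hence, by \eqref{eq:H1},
\[
V\ge\sum_{a\in\mathcal I}s_a^2\,\te^\top(I-Q_a)\te\ge\delta ms_\star^2\,\te^\top\Gamma\te,
\qquad \Gamma=\sum_\ell\frac{I-\bQ_\ell}{k_\ell}.
\]
Let $\Delta=\bQ_0-\bQ_L$. For a unit vector $v$, put $q_\ell=v^\top\bQ_\ell v$. We show that
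\begin{equation}\label{eq:scalar}
\|\Delta v\|^2\le8\Big(\sum_\ell k_\ell q_\ell\Big)\Big(\sum_\ell\frac{1-q_\ell}{k_\ell}\Big).
\end{equation}
We have $\|\Delta\|\le1$, $\|\bQ_\ell v\|^2\le q_\ell$ and $\|(I-\bQ_\ell)v\|^2\le1-q_\ell$. Therefore
\[
\|\Delta v\|^2\le\min\{1,\ 2(q_0+q_L),\ 2(2-q_0-q_L)\}.
\]
If all $q_\ell\le1/2$, the product of the two sums in \eqref{eq:scalar} is at least $(q_0+q_L)/2$. If all $q_\ell\ge1/2$, it is at least $(2-q_0-q_L)/2$. Otherwise there are adjacent levels $\ell,\ell'$ with $q_\ell\ge1/2\ge q_{\ell'}$, and the product is at least $k_\ell/(4k_{\ell'})\ge1/8$. This proves \eqref{eq:scalar}.

The second sum in \eqref{eq:scalar} is $v^\top\Gamma v$, so $\Delta$ vanishes on $\ker\Gamma$. Summing over orthonormal eigenvectors of $\Gamma$ with nonzero eigenvalues and using \eqref{eq:budget},
\[
\tr(\Delta\Gamma^+\Delta)=\sum_v\frac{\|\Delta v\|^2}{v^\top\Gamma v}\le8m .
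\]
Set $Z_2=f^\top\Delta\Gamma^+\Delta f/(\delta ms_\star^2)$. Cauchy--Schwarz gives
\begin{equation}\label{eq:second}
(\te^\top\Delta f)^2\le VZ_2,\qquad \E Z_2\le8/\delta .
\end{equation}

\smallskip\noindent\emph{Step 5: the third term when $K^2\sigma^2\ge\delta my^2$.}
We cancel the change $\Lambda(g_a,f)$ by moving the hidden $g$'s. Define $\mathcal A'(x)=\sum_{b\in J\cup\{\star\}}\Lambda(x_b,h_b)$ on $(\R^n)^{K+1}$, and let $Q'$ be the orthogonal projection onto $(\ker\mathcal A')^\perp$. Its trace is at most $m$, and the $K+1$ vectors $h_b$ are exchangeable. So its diagonal block $Q'_\star$ has expected trace at most $m/K$.

Fix $a\in I_L$. Let $x$ be the image under $Q'$ of the vector with $s_\star g_a$ in block $\star$ and zeros elsewhere. Then $\mathcal A'(x)=\Lambda(g_a,f)$. Since $g_a$ is independent of $Q'$, we have $\E\|x\|^2\le s_\star^2m/K$. Let $w_a$ be the move that adds
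\[
z_a\ \text{to}\ (h_i)_{i\in\mathcal I},\qquad
-\frac{x_b}{t_L}\ \text{to}\ g_b\ \ (b\in J),\qquad
-\frac{x_\star}{s_\star}\ \text{to}\ g_\star,\qquad
\frac{y\,x_\star}{\sigma s_\star}\ \text{to}\ E/\sigma .
\]
It leaves $Y$ unchanged and changes the sketch by $\Lambda(g_a,f)-\mathcal A'(x)=0$. It changes $f_a$ by $Q_af$. Since $t_L\le s_\star$,
\[
\|w_a\|^2\le\|z_a\|^2+\|x\|^2\Big(\frac1{t_L^2}+\frac{y^2}{\sigma^2s_\star^2}\Big),
\qquad
\E\sum_{a\in I_L}\|w_a\|^2\le\frac{K^2}\delta+\frac{ms_\star^2}{t_L^2}+\frac{my^2}{\sigma^2}\le\frac{3K^2}\delta .
\]
By \eqref{eq:moves}, $(\te^\top\bQ_Lf)^2\le VZ_3$ for a random $Z_3\ge0$ with $\E Z_3\le3/\delta$.

\smallskip\noindent\emph{Step 6: the third term when $K\ge C_1\sqrt m$.}
Let $H_L$ have rows $h_a^\top$, $a\in I_L$. Given all the other independent draws, the sketch is equivalent to $m$ fixed linear functionals of $H_L$, and these determine $\te$. Lemmas~\ref{lem:null} and~\ref{lem:ball} show that, with probability at least $0.98$,
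\[
\Lo(\te)\ge t_L^2\|H_L\te\|^2\ge cKt_L^2\|\te\|^2 .
\]
On this event $(\te^\top\bQ_Lf)^2\le C\Lo(\te)Z_3$, where now $Z_3=\|\bQ_Lf\|^2/(Kt_L^2)$. By \eqref{eq:budget} and \eqref{eq:H1}, $\E Z_3\le ms_\star^2/(K^2t_L^2)\le1/\delta$.

\smallskip\noindent\emph{Step 7: conclusion.}
By Markov's inequality, $Z_1,Z_2,Z_3\le800/\delta$ with probability at least $0.97$. Insert \eqref{eq:first}, \eqref{eq:second} and Step 5 or 6 into \eqref{eq:split}, and use \eqref{eq:V}. With probability at least $0.9$ we obtain $(\te^\top f)^2\le C\Lo(\te)/\delta$. On this event, since $\delta\le1$,
\[
y\le|\te^\top f|+\sqrt{\Lo(\te)}\le C\sqrt{\Lo(\te)/\delta}. \qedhere
\]
\end{proof}

\section{Proofs of Lemmas and Other Claims}\label{app:B}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:proj}}]
We adapt the range-finder argument of \cite{halko}. Let $u_i=Xv_i/\sqrt{n\la_i}$ and $h_i=R^\top v_i$. The $u_i$ are orthonormal, the $h_i$ are independent standard Gaussian vectors in $\R^k$, and $XR=\sum_i\sqrt{n\la_i}\,u_ih_i^\top$. Changing the sign of $h_i$ conjugates $P$ by the reflection $I-2u_iu_i^\top$. So $\Pi$ commutes with this reflection, and $u_i$ is an eigenvector. Moreover,
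\begin{equation}\label{eq:pi}
1-\pi_i=\E\min_{\te\in\R^k}\Big[(\sqrt{\la_i}\,h_i^\top\te-1)^2+\sum_{l\ne i}\la_l(h_l^\top\te)^2\Big].
\end{equation}
Put $d=\max\{1,d_\Sigma(\la)\}$. At most $2d$ eigenvalues are at least $\la$, and the remaining ones sum to at most $2\la d$. Let $h$ be the component of $h_i$ orthogonal to all $h_l$ with $l\ne i$ and $\la_l\ge\la$. Then $\|h\|^2$ is chi-squared with at least $k-2d$ degrees of freedom. The choice $\te=h/(\sqrt{\la_i}\|h\|^2)$ gives
\[
1-\pi_i\le\frac{2\la d}{\la_i}\,\E\|h\|^{-2}\le\frac{2\la d}{\la_i(k-2d-2)}\le\frac{\la}{2\la_i}.
\]
The choice $\te=0$ gives $1-\pi_i\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ball}}]
Assume $\E\|z\|^2>0$. Rotate so that the entries of $z$ are independent, with means $\mu_i$ and variances $\nu_i$. For $u>0$, the inequality $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$ gives
\[
\E e^{-u\|z\|^2}=\prod_i\frac{\exp\big(-u\mu_i^2/(1+2u\nu_i)\big)}{\sqrt{1+2u\nu_i}}
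\le\prod_i\big(1+2u(\nu_i+\mu_i^2)\big)^{-1/2}\le\big(1+2u\,\E\|z\|^2\big)^{-1/2}.
\]
Apply Markov's inequality with $u=1/(2t\,\E\|z\|^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:null}}]
We use the Gaussian smoothing method of \cite{oliveira}. Let $A_1,A_2,\dots$ be an orthonormal basis of the measured subspace of $\R^{K\times p}$, which has dimension at most $m$. Let $\bar H=\sum_i\langle A_i,H\rangle A_i$. Let $U$ project onto the eigenvectors of $\sum_iA_iA_i^\top$ with eigenvalue at most $2m/K$. That sum has trace at most $m$, so $U$ has rank at least $K/2$.

Put $B_i=UA_i$. For $x\in\R^p$, the vector $U\bar Hx$ is centered Gaussian with covariance
\[
\Omega_x=\sum_iB_ixx^\top B_i^\top\preceq\|x\|^2I_K .
\]
Let $F(x)=\tr\Omega_x-\|U\bar Hx\|^2$, a quadratic form in $x$ whose coefficients have mean zero. Since $H-\bar H$ is independent of $\mathcal H$,
\[
\E[\|Hx\|^2\mid\mathcal H]\ge\E[\|UHx\|^2\mid\mathcal H]\ge\tfrac K2\|x\|^2-F(x).
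\]
It suffices to show that $F^*=\sup_{\|x\|\le1}F(x)\ge0$ is at most $K/4$ with probability at least $0.99$.

For $t>0$, the inequality $\log(1+2u)\ge2u-2u^2$ for $u\ge0$ gives $\E\exp(tF(x)-t^2\|\Omega_x\|_F^2)\le1$. Let $\eta\sim\mathcal N(0,m^{-1/2}I_p)$ be independent of $H$. For $\|x\|\le1$, the law of $x+\eta$ has relative entropy at most $\sqrt m/2$ with respect to that of $\eta$. The Donsker--Varadhan inequality therefore gives, for all such $x$ at once,
\[
\E_\eta\big[tF(x+\eta)-t^2\|\Omega_{x+\eta}\|_F^2\big]
\le\frac{\sqrt m}2+\log\E_\eta\exp\big(tF(\eta)-t^2\|\Omega_\eta\|_F^2\big).
\]
By Jensen's inequality the logarithm has nonpositive mean. Also $\E_\eta F(x+\eta)=F(x)+\E_\eta F(\eta)$, and the last term has mean zero. Hence
\begin{equation}\label{eq:pac}
\E F^*\le t\sup_{\|x\|\le1}\E\|\Omega_{x+\eta}\|_F^2+\frac{\sqrt m}{2t}.
\end{equation}
The Gram matrix of the $B_i$ lies between $0$ and $I$. The matrix $\sum_iB_iB_i^\top$ has norm at most $2m/K$ and trace at most $m$. The Gaussian fourth-moment formula and $m\le K^2$ then give
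\[
\E\|\Omega_\eta\|_F^2=\sum_{i,l}\E(\eta^\top B_i^\top B_l\eta)^2
\le\frac1m\Big(\sum_{i,l}\langle B_i,B_l\rangle^2+2\Big\|\sum_iB_iB_i^\top\Big\|_F^2\Big)
\le1+\frac{4m}K\le5K .
\]
Since $\Omega_{x+\eta}\preceq2\Omega_x+2\Omega_\eta$ and $\|\Omega_x\|_F^2\le K$, the supremum in \eqref{eq:pac} is at most $48K$. Optimizing over $t$ yields $\E F^*\le10(K\sqrt m)^{1/2}\le10K/\sqrt{C_1}$. Markov's inequality finishes the proof with $C_1=4000^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Claim \ref{cl:single}}]
Let $k'=\min\{p_1,\operatorname{rank}X\}$, which is the rank of $XR$ almost surely, and let $a=\sum_ib_i(1-\pi_i)$. Theorem~\ref{thm:known} with $Z=XR$ and $r=Y$ gives
\begin{equation}\label{eq:exact}
\E\,\Ex(\hat\be_{RW})=a+\frac{\sigma^2k'}n+\frac{k'}{n_1-k'-1}\Big(a+\sigma^2\,\frac{n-k'}n\Big).
\end{equation}

(i) The assumption gives $\tilde\phi=\phi$. For $\la$ with $D(\la)^2\le m/C$, take $p_1=\lceil8D(\la)\rceil$ and $n_1=\lfloor m/(p_1+1)\rfloor$. Lemma~\ref{lem:proj} gives $a\le\phi(\la)$. Thus \eqref{eq:exact} is at most $C(\phi(\la)+\sigma^2D(\la)^2/m)$ when $n\ge m$.

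(ii) Let $\Sigma$ have the eigenvalue $1$ once, the eigenvalue $\mu=(4p_1+2)^{-\alpha}$ with multiplicity $2p_1+1$, and no other nonzero eigenvalue. Let $\be_*=v_1$ be the top eigenvector. The source condition holds, and
\[
d_\Sigma(\la)\le1+(2p_1+1)(\mu/\la)^{1/\alpha}=1+\tfrac12\la^{-1/\alpha}\le D(\la).
\]
Let $\Psi=\sum_{l>1}h_lh_l^\top$ in \eqref{eq:pi}. This Wishart matrix has $\E\Psi^{-1}=I/p_1$. By \eqref{eq:pi} and Jensen's inequality,
\[
a=\E\,\frac1{1+\mu^{-1}h_1^\top\Psi^{-1}h_1}\ge\frac\mu{1+\mu}\ge\frac\mu2 .
\]
The last term of \eqref{eq:exact} is at least $\sigma^2p_1/(2n_1)\ge\sigma^2p_1^2/(2m)$, which proves the claim.
\end{proof}

\end{document}
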